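# On Selection Rules for Preflow-Push Algorithms with $O(n^{5/2}\log n)$ Nonsaturating Pushes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest-label implementation of the Goldberg–Tarjan maximum-flow algorithm makes $O(n^2\sqrt m)$ nonsaturating pushes. We give deterministic rules for selecting the next node and the next edge under which the generic algorithm makes $O(n^2\min\{\sqrt m,\sqrt n\log n\})$ nonsaturating pushes, for arbitrary real capacities. The push and relabel operations are unchanged. On dense graphs the bound drops from $O(n^3)$ to $O(n^{5/2}\log n)$, while the bound on saturating pushes remains $O(nm)$. For integer capacities at most $U$, we also give a node selection rule that makes $O(n^{5/2}+n\log U)$ nonsaturating pushes however the edges are chosen.

**Key Words.** Network flows, Maximum flow, Preflow-push, Selection rules, Complexity.

## 1. Introduction

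The generic preflow-push algorithm of Goldberg and Tarjan [GT] makes $O(n^2)$ relabels and $O(nm)$ saturating pushes, whatever the order of its operations. The number of nonsaturating pushes depends on that order. Cheriyan and Maheshwari [CM] bounded it by $O(n^2\sqrt m)$ for the *largest-label* rule with current edges, and showed that this is tight for that rule. Tunçel [T] proved the same upper bound for every way of choosing the edges. A proof by a potential function appears in [CMe].

Other bounds have been obtained by changing the operations. For integer capacities at most $U$, excess scaling [AO] makes $O(n^2\log U)$ nonsaturating pushes and wave scaling [AOT] makes $O(n^2\sqrt{\log U})$. Both restrict the amount that a push may send. Orlin and Gong [OG] add contractions and negative excesses, and obtain a strongly polynomial time bound within a logarithmic factor of $nm$. Cheriyan *et al.* [CHM] insert the edges gradually and use dynamic trees. They need $O(n^{8/3}\log^{4/3}n)$ operations on flow variables, or $O(n^{3/2}m^{1/2}\log n+n^2\log^2n)$ with randomization. For the generic algorithm itself, we know of no published strongly polynomial bound below $O(n^2\sqrt m)$.

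Here we change only the rules that select nodes and edges, and reduce the number of nonsaturating pushes to
$$O\bigl(n^2\min\{\sqrt m,\ \sqrt n\log n\}\bigr)$$
for arbitrary real capacities. This is never worse than the bound of [T], and it is smaller by a factor of $\sqrt{m/n}/\log n$ when $m\ge n\log^2n$. The total number of pushes and relabels becomes $O(nm)$ as soon as $m\ge n^{3/2}\log n$.

This result uses a particular pushing rule. If, as in [T], the pushing rule is arbitrary, we prove a bound of $O(n^{5/2}+n\log U)$ for integer capacities at most $U$. This is $O(n^{5/2})$ even for capacities with $n^{3/2}$ bits.

Our subject is the number of pushes. We do not improve the best running times for the maximum-flow problem, for which see [KRT], [O], [CKL], and [W]. The proofs use only the basic facts from [GT] that are collected in Lemma 2.1.

## 2. Maximum-Flow Problem

Let $G=(V,E)$ be a simple digraph with source $s$, sink $t$, and positive real capacities $u$. Put $u(v,w)=0$ for $(v,w)\notin E$, and let $n=|V|$ and $m=|E|$. We assume that $n\ge3$ and $m\ge n-1$. Logarithms are to base 2.

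DEFINITION 2.1. A *preflow* is an antisymmetric function $f\le u$ on $V\times V$ whose *excess* $e(v)=\sum_w f(w,v)$ is nonnegative for $v\ne s$. The *residual capacity* is $u_f=u-f$. A node $v\notin\{s,t\}$ is *active* if $e(v)>0$. Given integer labels $d$, a pair $(v,w)$ is *admissible* if $u_f(v,w)>0$ and $d(v)=d(w)+1$.

DEFINITION 2.2. A *link* is an unordered pair $\{v,w\}$ whose *width* $u(v,w)+u(w,v)$ is positive. We call both orientations of a link *edges*. The width always equals $u_f(v,w)+u_f(w,v)$.

The generic algorithm begins by saturating the edges leaving $s$ and setting $d(s)=n$ and $d(v)=0$ for $v\neq s$. It then applies the following step to active nodes until none is left.

```
STEP(v):
  if an admissible edge leaves v then
     choose one, (v,w), and push min{e(v), u_f(v,w)} along it
  else
     relabel v:  d(v) := 1 + min{d(w) : u_f(v,w) > 0}
```

The rule that chooses the edge is the *pushing rule*. A push is *saturating* if it leaves $u_f(v,w)=0$. Otherwise it is *nonsaturating*, and it leaves $e(v)=0$.

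LEMMA 2.1 [GT]. *The following hold for all choices of nodes and edges. Every pair with $u_f(v,w)>0$ satisfies $d(v)\le d(w)+1$. Every relabel increases a label, and all labels lie in $[0,2n-1]$. There are $O(nm)$ saturating pushes. The algorithm terminates with a maximum flow.*

We regard a relabel as a sequence of *lifts*, each of which raises the label by one. The *amount* of a lift is the excess of the node. There are fewer than $2n^2$ lifts in all. Let $M$ be the total excess of the active nodes, and let $M(j)$ be the total excess of the active nodes with label greater than $j$. The value of $M$ never increases.

We fix an integer $k\ge1$ and divide the execution into *stages*. A stage is *interrupted* immediately after a relabel that brings the number of its lifts to $k$ or more. At most $2n^2/k$ stages end in this way. When we analyze such a stage, we disregard its last relabel. Thus the number $R$ of lifts in a stage is always less than $k$.

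There are two kinds of stages, and each makes $O(n+kR)$ nonsaturating pushes. The first kind halves $M$ if it is completed, and it works with any pushing rule.

DEFINITION 2.3. At the start of a *halving stage*, put $\Delta=M/(4k)$ and let $n_\ell$ be the number of nodes with label $\ell$. These values stay fixed during the stage. An active node is *large* if its excess is at least $\Delta$. A label $\ell\in[0,2n-1]$ is *safe* if
$$n_{\ell+1}+\dots+n_{\ell+i}\le ki\qquad\text{for all } i\ge1 .$$

The label $2n-1$ is safe. The stage treats the intervals between consecutive safe labels from the top down.

```
SETTLE(a,b):
  while some large node v has a < d(v) < b do
     apply STEP to such a node with smallest label

BLOCK(a,p):
  1. SETTLE(a,∞);
     p' := the maximum of p and the labels assigned in this call of SETTLE
  2. for ℓ := p' down to a+1 do                  { the pass over label ℓ }
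        L := the set of active nodes with label ℓ;
        for each v in L do
           while v is active and d(v) = ℓ do
              begin STEP(v); SETTLE(a,ℓ) end
  3. SETTLE(a,∞)

HALVING STAGE:
  let p_0 > p_1 > ... > p_{q-1} be the safe labels, and let p_q := -1;
  for i := 1 to q do BLOCK(p_i, p_{i-1})
```

LEMMA 2.2. *At most $n/k$ labels are unsafe.*

PROOF. Take the smallest unsafe label $\ell$, and an $i$ such that more than $ki$ nodes have initial labels in $(\ell,\ell+i]$. Charge the $i$ labels $\ell,\dots,\ell+i-1$ to these nodes. Repeat with the smallest unsafe label that is at least $\ell+i$. The sets of nodes charged are disjoint. □

A push cannot be truncated, so a large excess picks up every small excess that it meets and may grow far beyond $\Delta$. The next lemma shows that any growth which is carried back upward is paid for by lifts.

DEFINITION 2.4. Fix a call BLOCK$(a,p)$ and let $j\ge a$. A sequence of consecutive pushes and lifts is *$j$-regular* if the following hold for every $i\le j$.

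(i) Every push or lift from label $i$ is made at a large node, and has $i>a$.

(ii) Just before a push into label $i$, no large node has its label in $(a,i]$.

A contiguous part of a $j$-regular sequence is $j$-regular. It is also $(j-1)$-regular if $j>a$.

Lines 1 and 3 of BLOCK are each $j$-regular for all $j\ge a$. When the pass over $\ell$ begins, no large node has its label in $(a,\ell]$. No push enters a label $\ell$ or higher during this pass, so the nodes of $L$ are never large in it. Before each step at a node of $L$, no large node has its label in $(a,\ell)$. Hence the passes over the labels $\ell>j$ together form a $j$-regular sequence.

LEMMA 2.3. *Suppose that a $j$-regular sequence begins with a push of amount $\delta$ into label $j$ and contains no other push into label $j$. If it contains $r$ lifts from labels at most $j$, then its lifts from label $j$ have total amount at most $\delta+r\Delta$.*

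PROOF. We use induction on $j$. There is nothing to prove if no lift from $j$ occurs. By (i), this covers the case $j=a$.

Assume that a lift from $j$ occurs, so that at most $r-1$ lifts are from labels below $j$. Let $H$ be the total excess of the large nodes with label $j$. By (ii), $H\le\delta+\Delta$ after the first push. From then on, only a lift from $j-1$ increases $H$, and it does so by its amount. By (i), a push or lift from $j$ decreases $H$ by at least its amount.

Cut the sequence just before each push from $j$ into $j-1$. In the initial piece no large node has its label in $(a,j-1]$, so this piece contains no lift from $j-1$. Consider any other piece. Suppose that it begins with a push of amount $\delta'$ and contains $r'$ lifts from labels below $j$. By induction, its lifts from $j-1$ have total amount at most $\delta'+r'\Delta$.

Therefore the pushes from $j$ and the lifts from $j-1$ together increase $H$ by at most $(r-1)\Delta$. Since $H\ge0$ at the end, the lifts from $j$ have total amount at most $\delta+\Delta+(r-1)\Delta$. □

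LEMMA 2.4. *A $j$-regular sequence with $r$ lifts contains at most $4k+2r$ pushes of amount at least $\Delta$ into label $j$.*

PROOF. Cut the sequence just before each push into $j$, and discard the part preceding the first such push. A push of amount $\delta$ into $j$ decreases $M(j)$ by $\delta$. Only lifts from $j$ increase $M(j)$.

By Lemma 2.3, a piece with $r'$ lifts increases $M(j)$ by at most $r'\Delta$. A piece without lifts decreases $M(j)$ by at least the amount of its first push. We always have $0\le M(j)\le4k\Delta$. Hence at most $4k+r$ pieces without lifts begin with a push of amount at least $\Delta$. At most $r$ pieces contain a lift. □

LEMMA 2.5. *For every pushing rule, a halving stage makes $O(n+kR)$ nonsaturating pushes. If it is completed, it reduces $M$ to at most half of its initial value.*

PROOF. Consider a call BLOCK$(a,p)$ with $r$ lifts. When it starts, no large node has a label above $p$. This is trivial for the first call, and it follows from line 3 of the preceding call for the others. Let $h$ be the maximum of $p$ and the labels assigned so far in the call. By induction, all large nodes and all nodes to which STEP is applied have labels at most $h$. A relabel therefore increases $h$ by at most its number of lifts. Thus $h\le p+r$ throughout, and in particular $p'\le p+r$.

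We first bound the excess that remains after a completed stage. Line 1 does not affect the nodes whose labels are above $p'$ when it ends. So $M(p')$ after line 1 is at most $M(p)$ before the call.

Now consider the pass over $\ell$. The nodes that start above $\ell$ are not affected. Each node of $L$ is either emptied or relabeled with excess less than $\Delta$. All other excess that ends at a label $\ell$ or higher is lifted from $\ell-1$ in a call of SETTLE. Such a call follows a push of amount less than $\Delta$ from a node of $L$. If the call makes $r'\ge1$ lifts, Lemma 2.3 with $j=\ell-1$ bounds the excess so lifted by $2r'\Delta$. Hence $M(\ell-1)$ after the pass exceeds $M(\ell)$ before the pass by at most $2\Delta$ per lift.

Line 3 does not increase $M(a)$. It follows that $M(a)$ after the call is at most $M(p)$ before the call, plus $2r\Delta$. Since $M(2n-1)=0$, a completed stage ends with
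$$M=M(-1)\le2R\Delta\le2k\Delta,$$
and $2k\Delta$ is half of the initial value.

We now count the nonsaturating pushes, whether or not the stage is completed. Call $(v,\ell)$ a *position* if $v$ has label $\ell$ at some time in the stage. There are $n$ initial positions and at most $R$ others.

If $p-a=1$ and $r=0$, then every operation of the call is a push from label $p$. There is at most one nonsaturating push for each position with label $p$.

In any other call, the steps at nodes of the sets $L$ make at most one nonsaturating push for each position with label in $(a,p']$. The intervals $(a,p]$ of different calls are disjoint. So the positions in these intervals account for at most $n+R$ pushes in the stage, including the pushes of the preceding paragraph. If $p'>p$, then $r\ge1$. Since $p$ is safe, at most $k(p'-p)+R\le2kr$ positions have labels in $(p,p']$. These contribute at most $2kR$ pushes in the stage.

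It remains to count the nonsaturating pushes made by SETTLE in these other calls. Each has amount at least $\Delta$ and enters one of the $p-a+r$ labels $a,\dots,p+r-1$. Apply Lemma 2.4 to each of the three lines of BLOCK. This gives at most $12k+2r\le14k$ such pushes into each label.

If $p-a\ge2$, then $p-a$ is at most twice the number of unsafe labels between $a$ and $p$. If $p-a=1$, then $p-a\le r$. By Lemma 2.2, the sum of $p-a+r$ over these calls is at most $2n/k+2R$. They therefore contribute at most $28n+28kR$ pushes. □

THEOREM 2.1. *Suppose that the capacities are integers at most $U$. If nodes are selected by repeated halving stages with $k=\lceil\sqrt n\rceil$, then for every pushing rule the number of nonsaturating pushes is $O(n^{5/2}+n\log U)$.*

PROOF. The value of $M$ is an integer and is initially at most $nU$. So $O(\log(nU))$ stages are completed. At most $2n^2/k$ stages are interrupted, and the values of $R$ sum to less than $2n^2$. The bound follows from Lemma 2.5. □

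To remove the dependence on $U$, we need a stage that can pass over many scales of capacity at once. For this purpose the links are divided into three classes, called *wide*, *medium*, and *thin*, with at most $k$ medium links. The classes are specified later and do not change during a stage.

From now on the pushing rule *uses current edges*. This means that the edge chosen at $v$ is used for all pushes from $v$ while it stays admissible, and is forgotten as soon as it becomes inadmissible.

```
SWEEPING STAGE:
  let the marked nodes be the active nodes;
  while some node is marked do
     let v be a marked node with largest label;
     STEP(v);
     if this was a push to a node w ∉ {s,t} and {v,w} is not thin then mark w;
     if e(v) = 0 then unmark v
```

A marked node is always active. Besides being interrupted by lifts, a sweeping stage is interrupted after its $k$th saturating push on wide links.

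LEMMA 2.6. *If the pushing rule uses current edges, a sweeping stage makes $O(n+kR)$ nonsaturating pushes. If it is completed, then $M$ is at most twice the total width of the thin links.*

PROOF. Suppose that the stage is completed, and let $w\notin\{s,t\}$. The excess of $w$ was zero when $w$ last lost its mark, or at the start if $w$ was never marked. Since then $w$ has made no push and has received flow only through thin links. Each such link has delivered at most its width. This proves the second statement.

Let $X$ consist of the nodes relabeled in the stage and the ends of the medium and wide links on which it makes a saturating push. Then $|X|\le k+2k+2k=5k$.

Suppose that a push from $v$ marks a node $w\notin X$. In this stage $(v,w)$ is never saturated and $w$ is never relabeled. Also, $v$ cannot be relabeled while $(v,w)$ is admissible. So $(v,w)$ is the current edge of $v$ for the rest of the stage. Thus each node marks at most one node outside $X$, which we call its *successor*.

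Let $Y$ be the set of nodes reached from $X$ by taking successors one or more times. It is covered by at most $5k$ chains outside $X$. Along each chain the labels are constant in time and strictly decreasing. Hence at most $10k$ nodes of $X\cup Y$ ever have any given label during the stage.

We claim that a node of $N=V\setminus(X\cup Y)$ makes at most one nonsaturating push. Nodes of $N$ are not relabeled, and after the start they are marked only by pushes from $N$. So the largest label of a marked node in $N$ never increases. When $v\in N$ pushes, this largest label is $d(v)$. To mark $v$ afterward would require a marked node of $N$ with label $d(v)+1$. This proves the claim.

Let $d_{\max}$ be the largest label of a marked node, and call a maximal interval with constant $d_{\max}$ a *phase*. No node makes two nonsaturating pushes in one phase. Call a phase *repeated* if an earlier phase of the stage had the same value $\ell$ of $d_{\max}$. Between two successive phases with value $\ell$, the quantity $d_{\max}$ rises across $[\ell-1,\ell]$ or across $[\ell,\ell+1]$. Its total rise is at most $R$, so at most $2R$ phases are repeated.

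At most $n+R$ nonsaturating pushes are the first that their node makes at its present label in the stage. Every other one is made by a node of $X\cup Y$ in a repeated phase. The total is at most $n+R+20kR$. □

We can now state the node selection rule for real capacities. Initially no link is wide, and a link that becomes wide stays wide. Rounds are repeated, and the algorithm stops as soon as $M=0$.

```
ROUND:
  1. for each link that is not wide and has width greater than 4n²M do
        declare it wide, and choose as its forward edge an orientation
        whose residual capacity is at least half of its width;
     let the k widest remaining links be medium (all of them, if fewer remain);
     let the other remaining links be thin
  2. run sweeping stages until one is completed
  3. run halving stages until ⌈log(16n²m)⌉ of them are completed
```

LEMMA 2.7. *There are at most $\lceil m/k\rceil$ rounds. An edge is never saturated after it becomes a forward edge.*

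PROOF. If no link is thin, line 2 ends with $M=0$ by Lemma 2.6. Otherwise there are $k$ medium links. Let $\gamma$ be the least of their widths. Then $M\le2m\gamma$ after line 2, and $M\le\gamma/(8n^2)$ after line 3. All $k$ medium links therefore become wide in the next round.

For the second statement, consider the time at which an edge becomes forward, and let $M$ denote the total excess at that time. Put $P=\sum_{v\ne s,t}e(v)d(v)\ge0$. A push of amount $\delta$ decreases $P$ by at least $\delta$, and a later lift increases $P$ by at most $M$. So all later pushes have total amount at most
$$P+M\sum_{v\ne s,t}(2n-1-d(v))\le2n^2M .$$
The residual capacity of the edge exceeds this amount. □

The reverse of a forward edge may still be saturated many times, and these pushes interrupt sweeping stages. We limit their number by spreading the current edges over many heads, so that relabels destroy few of them. Put $\lambda=\lceil\log n\rceil+1$ and $\varepsilon=1/(3\lambda)$.

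DEFINITION 2.5. The *balanced pushing rule* uses current edges. Each node has a *load*, which is zero initially and is reset to zero when the node is relabeled. A new current edge for $v$ is chosen as follows.

(i) If admissible forward edges leave $v$, consider their heads. Choose a head $w$ whose load $x$ is such that all these heads have load at least $(1-\varepsilon)x$. Make $(v,w)$ current and add one to the load of $w$. We call this an *assignment*.

(ii) Otherwise choose any admissible edge.

In (i), a head of least load is always a valid choice. The tolerance $\varepsilon$ serves only to make the search faster.

LEMMA 2.8. *The balanced pushing rule makes $O(n^2\log^2n)$ assignments.*

PROOF. A *server* is a node together with one of the labels that it takes. The server is *alive* while the node has that label, and its load is the number of assignments it has received. There are at most $2n^2$ servers, and at most $n$ are alive at once.

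A *client* is a node $v$ together with a maximal interval in which neither $d(v)$ nor the set of forward edges leaving $v$ changes. There are at most $2n^2+m\le3n^2$ clients. The *candidates* of a client are the live servers at the heads of its admissible forward edges.

A forward edge $(v,w)$ keeps positive residual capacity, so $d(w)\ge d(v)-1$. As labels do not decrease, a client never gains a candidate. Moreover, a current forward edge remains admissible until its head is relabeled. So at any time at most one assignment made by a given client is to a live server.

Fix an integer $J\ge1$. We show that at most $3n^2/J$ servers ever reach load $3\lambda J$. For the analysis we flag servers, starting with none flagged.

Whenever an unflagged server reaches load $3\lambda J$, let $S_i$ be the set of live unflagged servers with load at least $3Ji$, for $0\le i\le\lambda$. We have $|S_\lambda|\ge1$ and $|S_0|\le n<2^\lambda$. Hence $|S_{i-1}|\le2|S_i|$ for some $1\le i\le\lambda$. Flag all servers of $S_{i-1}$. This includes the server that has just reached load $3\lambda J$.

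Each server of $S_i$ received $2J$ assignments at times when its load $x$ satisfied $3Ji-2J\le x<3Ji$. Charge the clients that made them. These clients are distinct, because the servers are alive. Their number is $2J|S_i|\ge J|S_{i-1}|$.

When one of these clients made its assignment, all its candidates had load at least
$$(1-\varepsilon)x\ge x-J\ge3J(i-1).$$
Those that are still alive are now all flagged. The client gains no new candidates, and its earlier assignments are to dead servers. It is therefore never charged again. Thus at most $3n^2/J$ servers are flagged, as claimed.

A server with final load $x$ satisfies $x\le3\lambda\,(1+|\{J\ge1:x\ge3\lambda J\}|)$. Summing over the servers, the number of assignments is at most
$$3\lambda\Bigl(2n^2+\sum_{J=1}^{3n^2}\frac{3n^2}{J}\Bigr)=O(n^2\log^2n).\qquad\square$$

LEMMA 2.9. *Under the balanced pushing rule, the number $Z$ of saturating pushes on wide links is $O(\min\{nm,\ n^2\log^2n\})$.*

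PROOF. The first bound is in Lemma 2.1. Let $(v,w)$ be a forward edge. By Lemma 2.7, every later saturating push on this link is along $(w,v)$. Between two such pushes there must be a push along $(v,w)$. At the first of the two, $(v,w)$ is inadmissible and hence not current. So $(v,w)$ is chosen between them, and this choice is an assignment. Therefore $Z$ is at most $m$ plus the number of assignments. Now apply Lemma 2.8. □

THEOREM 2.2. *Let the capacities be arbitrary positive reals, and let $k=\lceil\min\{\sqrt m,\sqrt n\log n\}\rceil$. If nodes are selected by repeated rounds and edges by the balanced pushing rule, then the generic algorithm makes*
$$O\bigl(n^2\min\{\sqrt m,\ \sqrt n\log n\}\bigr)$$
*nonsaturating pushes.*

PROOF. Since $k\le m$, Lemma 2.7 shows that $O((m/k)\log n)$ stages are completed. At most $2n^2/k$ stages are interrupted by lifts, and at most $Z/k$ by saturating pushes on wide links. The values of $R$ sum to less than $2n^2$. By Lemmas 2.5 and 2.6, the number of nonsaturating pushes is
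$$O\Bigl(\frac nk\,(m\log n+n^2+Z)+kn^2\Bigr).$$
Each of $m\log n$, $n^2$, and $Z$ is $O(\min\{nm,n^2\log^2n\})=O(nk^2)$. So there are $O(nk)$ stages and $O(kn^2)$ nonsaturating pushes. □

COROLLARY 2.1. *With unit-cost arithmetic, the algorithm of Theorem 2.2 can be implemented in $O(nm\log^2n+n^{5/2}\log n)$ time. For integer capacities at most $U$, the algorithm of Theorem 2.1, with the usual scan of the edge lists as its pushing rule, runs in $O(nm+n^{5/2}+n\log U)$ time.*

PROOF. An inadmissible edge stays inadmissible until its tail is relabeled. So the usual scans, like the relabels, take $O(nm)$ time. The links are sorted by width once.

A stage is initialized in $O(n)$ time. In particular, the safe labels are those with $z_\ell=0$, where $z_{2n-1}=0$ and $z_\ell=\max\{0,z_{\ell+1}+n_{\ell+1}-k\}$.

Active, large, and marked nodes are kept in buckets by label. In a sweeping stage, the pointer to the highest marked bucket rises only with lifts. In SETTLE, the pointer to the lowest large bucket falls by at most one per push. In lines 1 and 3 of BLOCK it starts at $a+1$ and stops on passing the value $h\le p+r$ from the proof of Lemma 2.5. In line 2 it starts at $\max\{a+1,\ell-1\}$ and stops at $\ell$. Node selection thus takes $O(n)$ time per stage, plus constant time per push and lift. This proves the second statement.

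For the balanced rule, each client keeps a threshold $\theta$, initially zero, and a pointer into its edge list. It advances the pointer to the next admissible forward edge whose head has load at most $\theta$. When the list is exhausted, all candidates have load at least $\theta+1$. The client then replaces $\theta$ by $\lfloor(\theta+1)/(1-\varepsilon)\rfloor$ and starts a new scan. Its choices satisfy Definition 2.5.

No load exceeds the number of clients, which is at most $3n^2$. After $O(\log^2n)$ complete scans, therefore, no candidate remains. One further scan supplies the choices in case (ii). Each node has at most $3n$ clients, so all scans take $O(nm\log^2n)$ time. □

Several ingredients come from earlier work. Selecting a large node of smallest label is due to [AO], and combining this with passes from the top down follows the wave and stack methods of [AOT]. Those analyses keep the excesses bounded by truncating pushes. Lemma 2.3 takes the place of that bound, and the safe labels reduce the cost of a halving to $O(n+kR)$.

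The count by phases in Lemma 2.6 follows [CM] and [T]. Treating links in order of width goes back to [CHM]. Forward edges correspond to the abundant arcs of [O] and [OG], and [OG] also uses three classes of arcs.

The loss of current edges through the relabeling of their heads is studied in [CH], [CHM], and [KRT]. There edges can also disappear individually, which forward edges cannot. Randomized reassignment under server deletions is studied in [BSS] and [HP]. The comparison of consecutive load classes in Lemma 2.8 adapts the analysis of greedy assignment in [ANR].

## 3. Conclusion

The $O(n^2\sqrt m)$ bound is tight for the largest-label rule, but other selection rules do better with the same push and relabel operations. They make $O(n^{5/2}\log n)$ nonsaturating pushes at every density and for all real capacities.

Two questions remain open here. The first is whether the logarithm, which comes from Lemma 2.8 and from line 3 of a round, can be removed. The second is whether some node selection rule makes $o(n^3)$ nonsaturating pushes for all real capacities and all pushing rules at once. Theorem 2.1 restricts the capacities, and Theorem 2.2 restricts the pushing rule.
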